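# On the Memorization of Models Trained with Clipped SGD: Batch-Size Limits and Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper takes up the dynamic gradient clipping scheme of Wang & Mao (2022) and determines how far clipping can keep SGD from memorizing labels. For linear models with logistic loss, batch size $b$ and margin $\gamma$, every rule in a broad class either travels a bounded distance or fits all but a $(1+o(1))\log(1/\gamma)/b$ fraction of the labels. Dynamic clipping attains this fraction, including the constant, and the upper bound extends to wide two-layer ReLU networks. For random label noise in a high-dimensional mixture, we find the exact critical noise rate of dynamic clipping at every batch size. Below it, memorization is postponed for $\exp(n^{\Omega(1)})$ steps. Above it, the delay is at most a constant factor. The critical rate is asymptotically $(\log b)/(2b)$, and no rule in the class improves on this.

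## 1 Introduction

Over-parameterized models trained with SGD can fit arbitrary labels (Zhang et al., 2017). When only some labels are wrong, they tend to learn the useful pattern first and memorize the errors later (Liu et al., 2020). This has prompted a search for training schemes that keep the first phase and suppress the second.

One such scheme comes from information theory. Building on Neu et al. (2021), Wang & Mao (2022) bound the generalization error of SGD by a trajectory term, which accumulates gradient dispersion, and a flatness term. To reduce the former, they propose *dynamic gradient clipping* (DGC): a mini-batch gradient longer than the shortest one seen so far is cut to a fraction $\alpha$ of that shortest length. In their experiments with noisy labels, DGC greatly narrows the gap between training and testing accuracy, and they suggest that a more careful design could do better. Their bounds do not say whether memorization is prevented or only slowed, or how much room for improvement remains.

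In this paper we answer both questions for linear classifiers. A rule can always avoid memorization by ceasing to move, so our statements about general rules measure training by the length of its path.

We first show that once the path has length $\tilde O(1/\gamma^2)$, every clipping rule has, with constant probability, reached training error $\log(16/(\alpha\gamma))/b$ (Theorem 1). We then construct data on which DGC moves infinitely far and leaves asymptotically this fraction unfitted (Theorem 2). For wide two-layer ReLU networks with a well-conditioned tangent kernel, all but $O(\log n/b)$ of any labeling is fitted.

For random label noise of rate $\epsilon$ we obtain an exact criterion (Theorem 3). With $K\sim\mathrm{Bin}(b,\epsilon)$, DGC holds off memorization for a stretched-exponential time if
$$\sqrt b\,(1-\epsilon)^b>\mathbb E\sqrt K .$$
Under the reverse inequality it fits every label, and takes at most a constant times as long as unclipped SGD. The criterion does not involve $\alpha$. For large $b$, it is asymptotically the best possible among clipping rules (Theorem 4).

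All proofs are in the appendices.

**Other Related Literature.** Later work on information-theoretic bounds for gradient methods, such as Haghifam et al. (2023) and Peng et al. (2025), concerns the bounds themselves. We know of no earlier analysis of DGC.

The closest work is Menon et al. (2020), who show that standard clipping does not in general give robustness to label noise and propose a modified loss that does. At batch size one, normalized steps on unit inputs follow the noise-robust linear loss of van Rooyen et al. (2015). Baek et al. (2025) and Li et al. (2026) show that normalization with small batches can move the limit away from the maximum-margin classifier, whereas unclipped SGD drives the loss to zero on separable data (Nacson et al., 2019). Our contribution is the sharp dependence of the unfitted fraction on the batch size, for thresholds that adapt to the history.

The bias of clipping is studied by Chen et al. (2020), Koloskova et al. (2023) and Lobanov & Koloskova (2026), quantile thresholds by Merad & Gaïffas (2024) and Shulgin (2026), and stability by Chen et al. (2026). Our upper bound adapts the perceptron argument (Novikoff, 1962), and its extension to networks follows Du et al. (2019) and Ji & Telgarsky (2020). Our mixture is of the kind used by Liu et al. (2020) and Chatterji & Long (2021).

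## 2 Preliminaries

**Margins, Gradients and Training Error.** The sample is $(x_i,y_i)_{i\le n}$ with $y_i\in\{\pm1\}$. A model $f(w,\cdot)$ is trained with the loss $\log(1+e^{-yf(w,x)})$. Write
$$m_i(w)=y_if(w,x_i),\qquad z_i(w)=\nabla m_i(w),\qquad a_i(w)=\frac1{1+e^{m_i(w)}} .$$
The gradient on a batch $B$ is $g(w,B)=-\frac1b\sum_{i\in B}a_iz_i$. The training error $\mathrm{err}(w)$ is the fraction of indices with $m_i(w)\le0$.

The batches $B_1,B_2,\dots$ are independent uniform $b$-subsets of $\{1,\dots,n\}$, and $g_t=g(W_{t-1},B_t)$. We write $\mathbb E_{t-1}$ for expectation given the sample and the first $t-1$ steps. In all our models $\|z_i\|\le1$, so $\|g_t\|\le1$.

**Clipping Rules.** Let $\alpha\in(0,1]$. An *$\alpha$-clipping rule* makes the updates
$$W_t=W_{t-1}-\eta_t\frac{g_t}{\|g_t\|},\qquad \eta_t=\psi_t(\|g_t\|),$$
with no move if $g_t=0$. The function $\psi_t:(0,1]\to[0,1]$ may depend arbitrarily on the sample and the past, subject to
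$$\alpha\,\psi_t(r)\le\psi_t(r')\quad\text{whenever }r\le r'. \tag{1}$$
Thus a longer gradient may produce a shorter step, but only by a factor $\alpha$. Plain SGD, normalized SGD and ordinary clipping at any threshold computed from the past satisfy (1) with $\alpha=1$, for learning rates up to one. The *path length* is $\Lambda_t=\sum_{s\le t}\eta_s$.

**Dynamic Gradient Clipping.** Let $\lambda\in(0,1]$, $G_0=1$ and $G_t=\min\{G_{t-1},\|g_t\|\}$. Call step $t$ a *record* if $\|g_t\|\le G_{t-1}$. DGC uses
$$\eta_t=\begin{cases}\lambda\|g_t\|&\text{at a record},\\ \lambda\alpha G_{t-1}&\text{otherwise.}\end{cases}$$
This is Algorithm 1 of Wang & Mao (2022), with clipping active from the start. It is an $\alpha$-clipping rule. So are their variants that start clipping later or compare with the gradient a fixed number of steps earlier.

## 3 New Memorization Bounds for Clipped SGD

Clipping can make a well-fitted batch as influential as a badly fitted one. The following lemma limits this influence when well-fitted batches are rare.

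**Lemma 1.** *Fix $r>0$. Call $B_t$ small if $\|g_t\|<r$ and large otherwise. If its conditional probability of being small is at most $p<1$, then every $\alpha$-clipping rule satisfies*
$$\mathbb E_{t-1}[\eta_t\mathbf 1_{\rm small}]\le\frac{p}{\alpha(1-p)}\,\mathbb E_{t-1}[\eta_t\mathbf 1_{\rm large}].$$

Call a set $\mathcal W\ni W_0$ of weights *$(\gamma,F)$-regular*, where $\gamma>0$ and $F\ge0$, if there is a unit vector $w^\star$ such that for all $w\in\mathcal W$ and all $i$,
$$\|z_i(w)\|\le1,\qquad\langle w^\star,z_i(w)\rangle\ge\gamma,\qquad\langle w-W_0,z_i(w)\rangle\le m_i(w)+F. \tag{2}$$

**Theorem 1.** *Let $\mathcal W$ be $(\gamma,F)$-regular, let $L=2+F+\log(2b/\gamma)$, and let $\delta\in(0,1)$ satisfy*
$$(1-\delta)^b\le\alpha\gamma/16. \tag{3}$$
*Let $\tau$ be the first time at which $\mathrm{err}(W_t)\le\delta$ or $W_t\notin\mathcal W$. Every $\alpha$-clipping rule satisfies*
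$$\mathbb E\Lambda_\tau\le 8L/\gamma^2 .$$
*For DGC, $\tau$ is almost surely finite, and for every integer $T\ge1$,*
$$\Pr(\tau>T)\le T(1-\delta)^b+\frac{16\,bL}{T\lambda\alpha\gamma^3}.$$

**Remark 1.** Condition (3) holds for $\delta=\log(16/(\alpha\gamma))/b$ whenever this is below one. No assumption is made on how the labels were generated.

**Remark 2.** The trajectory quantity behind the network bounds of Wang & Mao (2022) is $T\sum_{t\le T}\eta_t^2$. This is at least $\Lambda_T^2$, so shortening the steps cannot take it below the squared length of the path travelled.

## 4 Application to Linear Models and Two-Layer ReLU Networks

Consider first $f(w,x)=\langle w,x\rangle$ with $\|x_i\|\le1$ and $W_0=0$. If the sample is separable with margin $\gamma$, the whole space is $(\gamma,0)$-regular. The next example shows that the fraction in Theorem 1 has the right leading constant.

**Theorem 2.** *Let $k\ge4$ and $n\ge k+b$, and let $e_0,\dots,e_n$ be orthonormal. Consider a sample with*
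$$y_ix_i=-\frac{e_0}{\sqrt k}+\sqrt{1-\frac1k}\;e_i\quad(i\le k),\qquad y_ix_i=\frac{e_0+e_i}{\sqrt2}\quad(i>k).$$
*It is separable with margin at least $1/(4\sqrt k)$. If*
$$\binom{n-k}{b}\Big/\binom nb\ \ge\ \frac{5b\sqrt k}{\alpha n}, \tag{4}$$
*then almost surely DGC has infinite path length and $\mathrm{err}(W_t)=k/n$ for all large $t$.*

**Corollary 1 (Linear Models).** *On a sample with margin $\gamma$, every $\alpha$-clipping rule almost surely has either finite path length or*
$$\liminf_t\mathrm{err}(W_t)\le\frac{\log(16/(\alpha\gamma))}b .$$
*Fix $\alpha$, and let $\gamma\to0$ and $b/\log(1/\gamma)\to\infty$. For DGC, the supremum of $\mathbb E\liminf_t\mathrm{err}(W_t)$ over samples with margin at least $\gamma$ is*
$$(1+o(1))\frac{\log(1/\gamma)}b .$$

Now take the architecture in Theorem 4 of Wang & Mao (2022),
$$f(W,x)=\frac1{\sqrt N}\sum_{r=1}^NA_r\,\mathrm{ReLU}(\langle W^{(r)},x\rangle).$$
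The $A_r$ are fixed independent uniform signs. The rows $W^{(r)}$ are trained from independent standard Gaussian vectors, with $\mathrm{ReLU}'(0)=1$. For unit inputs, let $\mu_0$ be the least eigenvalue of the matrix with entries
$$\langle x_i,x_j\rangle\Pr_{w\sim\mathcal N(0,I)}\big(\langle w,x_i\rangle\ge0,\ \langle w,x_j\rangle\ge0\big).$$

**Corollary 2 (Two-Layer ReLU Networks).** *Suppose $\mu_0>0$. Fix any labels and any $\zeta\in(0,1)$, and put $\gamma=\frac12\sqrt{\mu_0/n}$ and $F=1+\sqrt{2\log(8n/\zeta)}$. Let $L$ and $\delta$ be as in Theorem 1, and let $\Lambda^*=32L/(\zeta\gamma^2)$. For all large widths $N$ and every $\alpha$-clipping rule, with probability at least $1-\zeta$, either $\Lambda_\infty\le\Lambda^*$ or there is a $t$ with $\Lambda_t\le\Lambda^*$ and $\mathrm{err}(W_t)\le\delta$. For DGC, the second alternative has probability at least $1-\zeta$.*

## 5 Random Label Noise: A Sharp Threshold

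The unfitted examples in Theorem 2 barely oppose the others. Randomly flipped labels oppose the signal at full strength, and this lowers the threshold.

**The Mixture Model.** Fix $b$, $\alpha$, $\epsilon\in(0,\frac12)$ and $\beta\in(\frac12,1)$, and let $n\to\infty$. The clean label $y^*$ is a uniform sign, and the observed label $y$ is $y^*$ flipped independently with probability $\epsilon$. The input is
$$x=y^*\sqrt\kappa\,e_0+\sqrt{1-\kappa}\,\xi,\qquad\kappa=n^{-\beta},$$
where $\xi$ is independent and uniform on the unit sphere of a $d$-dimensional space orthogonal to $e_0$. The signal is therefore weak within a batch and strong over the whole sample. We train a linear model from $W_0=0$ and assume
$$\frac d{n^2\log n}\to\infty,\qquad\lambda\ge\frac1n,\qquad\lambda\log n\to0 .$$
Every classifier has test error at least $\epsilon$.

**The Critical Noise Rate.** With $K\sim\mathrm{Bin}(b,\epsilon)$, define
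$$\Gamma(b,\epsilon)=\frac{\mathbb E\sqrt K}{\sqrt b\,(1-\epsilon)^b}=\sum_{k=1}^b\binom bk\sqrt{\frac kb}\left(\frac\epsilon{1-\epsilon}\right)^k .$$
It increases in both $b$ and $\epsilon$. Let $\epsilon_b$ be the solution of $\Gamma(b,\epsilon_b)=1$.

**Theorem 3.** *There are constants $c,C>0$, depending only on $b,\alpha,\epsilon,\beta$, such that the following hold with probability tending to one.*

*(a) If $\epsilon<\epsilon_b$, then at every time*
$$Cn^\beta/\lambda\le t\le\exp(cn^{1-\beta}),$$
*DGC predicts the clean label of every training input and has test error $\epsilon+o(1)$. If $\epsilon b<\frac12$, this holds at every $t\ge Cn^\beta/\lambda$.*

*(b) If $\epsilon>\epsilon_b$, DGC reaches zero training error within $Cn/\lambda$ steps.*

*(c) Unclipped SGD with learning rate $\lambda$ has positive training error at every $t\le cn/\lambda$.*

The gap between test and training error is thus $o(1)$ in case (a), and reaches at least $\epsilon$ in case (b).

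**Remark 3.** Unclipped SGD brings its average expected training loss below any fixed level in $O(n/\lambda)$ steps (Appendix D.5), so the delay in (a) is due to clipping. Once the signal is learned, a batch containing a wrong label pushes against it. A clean batch pushes along it with a tiny gradient, but DGC gives the two steps the same length. When clean batches are frequent enough, the signal keeps growing and the clipping threshold collapses.

## 6 A Practical Implication: Choosing the Batch Size

We next ask whether a better rule could tolerate much more noise.

**Theorem 4.** *In the mixture model, let $\delta\in(0,1)$ satisfy $(1-\delta)^b\le\alpha/(9\sqrt b)$, and let $\tau$ be the first time with $\mathrm{err}(W_t)\le\delta$. For every $\alpha$-clipping rule and every fixed $x>0$,*
$$\Pr(\Lambda_\tau>xn)\le C/x+o(1),$$
*where $C$ depends only on $b$.*

Take $\epsilon=s(\log b)/b$ with $s$ fixed and $b\to\infty$. Then $\sqrt b(1-\epsilon)^b=b^{1/2-s+o(1)}$, while $1-o(1)\le\mathbb E\sqrt K\le\sqrt{s\log b}$. Hence
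$$\epsilon_b=\Big(\frac12+o(1)\Big)\frac{\log b}b .$$
Theorem 4 applies with $\delta=\log(9\sqrt b/\alpha)/b$, which has the same asymptotics for fixed $\alpha$. So DGC already tolerates, to leading order, the largest noise rate that an $\alpha$-clipping rule can tolerate while continuing to move. To resist a fixed noise rate with large batches, a rule needs $\alpha$ exponentially small in $b$.

The critical batch sizes are small. Since $\Gamma(4,0.2)\approx0.82$ and $\Gamma(5,0.2)\approx1.09$, DGC resists noise rate $0.2$ exactly when $b\le4$. Since $\Gamma(2,0.4)\approx1.39$, it resists noise rate $0.4$ only when $b=1$.

Wang & Mao (2022) use these two noise levels with $b=60$ and $\alpha=0.1$. In our model this falls under Theorem 3(b), and Theorem 4 applies with $\delta=0.11$. There is no conflict with their finite training runs, because a constant-factor delay can be large. Their multiclass networks also lie outside our model.

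## 7 Conclusion and Outlook

This paper shows that the batch size limits how many labels clipping can keep a linear model from fitting. The fraction is asymptotically $\log(1/\gamma)/b$ on worst-case separable data and $(\log b)/(2b)$ under random label noise in our mixture. Dynamic gradient clipping attains both. It remains open whether Theorem 3(a) holds for all time throughout $\epsilon<\epsilon_b$. Reshuffled epochs, momentum and networks that learn features are further directions.

# Appendix

## A Basic Lemmas

### A.1 Proof of Lemma 1

By (1), the step on any large batch is at least $\alpha$ times the step on any small batch. If small batches have positive probability, this gives $\alpha\,\mathbb E_{t-1}[\eta_t\mid\text{small}]\le\mathbb E_{t-1}[\eta_t\mid\text{large}]$, and the claim follows. Otherwise there is nothing to prove. ∎

### A.2 Lemma 2

We use a standard inequality of the type in Freedman (1975).

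**Lemma 2.** *Let $X_t$ be adapted with $|X_t|\le c$, and let $\omega\in(0,1]$, $x>0$ and $r\ge0$. With probability at least $1-2e^{-x}$, for all $t\ge r$,*
$$\Big|\sum_{r<s\le t}(X_s-\mathbb E_{s-1}X_s)\Big|\le\omega\sum_{r<s\le t}\mathbb E_{s-1}|X_s|+\frac{cx}\omega .$$

*Proof.* For $\sigma=\pm\omega/c$, the bound $e^v\le1+v+v^2$ on $[-1,1]$ gives
$$\mathbb E_{s-1}e^{\sigma X_s}\le\exp\big(\sigma\mathbb E_{s-1}X_s+\sigma^2c\,\mathbb E_{s-1}|X_s|\big).$$
Apply the maximal inequality to the two resulting nonnegative supermartingales. ∎

### A.3 Lemma 3

For DGC, define the *nominal step* $\nu_t=\lambda\alpha G_{t-1}$, which is known before $B_t$ is drawn. Let $P_t=\sum_{s\le t}\nu_s$.

**Lemma 3.** *We have $\eta_t=\nu_t$ except at records, and*
$$\lambda\alpha G_t\le\eta_t\le\nu_t/\alpha\le\lambda,\qquad\sum_t(\nu_t-\eta_t)_+\le\lambda .$$
*If the iterates stay in a regular set forever, then $\Lambda_\infty=P_\infty=\infty$.*

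*Proof.* At a record, $\eta_t=\lambda G_t$. This gives the first inequalities. It also gives $\nu_t-\eta_t\le\lambda\alpha(G_{t-1}-G_t)$, which telescopes.

If $\Lambda_\infty$ were finite, the iterates and hence the margins would be bounded. By (2), $\|g_t\|\ge\gamma\min_ia_i$. So $G_t$ and $\eta_t$ would be bounded away from zero, a contradiction. Finally, $P_t\ge\alpha\Lambda_t$. ∎

## B Memorization Bounds: Proof of Theorem 1

Put $r=\gamma/(2b)$, $R=2L/\gamma$ and
$$\Phi(w)=\sqrt{\|w-W_0\|^2+R^2}-\langle w^\star,w-W_0\rangle .$$
Then $\Phi\ge0$, $\Phi(W_0)=R$ and $\nabla^2\Phi\preceq I/R$.

Consider a step $t\le\tau$. Write $v=-g_t/\|g_t\|$, $\bar a=\frac1b\sum_{i\in B_t}a_i$ and $A=\bar a/\|g_t\|$. By (2),
$$\gamma\bar a\le\|g_t\|\le\bar a,\qquad A\ge1,\qquad\langle w^\star,v\rangle\ge A\gamma .$$
A misclassified example has $a_i\ge\frac12$, so a batch containing one has $\|g_t\|\ge r$. Small batches therefore have probability at most $(1-\delta)^b$. By (3) and Lemma 1,
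$$\mathbb E_{t-1}[\eta_t\mathbf 1_{\rm small}]\le\frac\gamma{15}\,\mathbb E_{t-1}\eta_t .$$

On a large batch, $\bar a\ge r$. Using $m_i\le\log(1/a_i)$ and the concavity of $a\log(1/a)$,
$$\frac1b\sum_{i\in B_t}a_im_i\le\bar a\log\frac1{\bar a}\le\bar a\log\frac1r .$$
By (2), $\langle W_{t-1}-W_0,v\rangle\le AL$. Hence
$$\langle\nabla\Phi(W_{t-1}),v\rangle\le AL/R-A\gamma\le-\gamma/2 .$$
On any batch, $\langle\nabla\Phi(W_{t-1}),v\rangle\le1$. The second-order term is at most $\eta_t^2/(2R)\le\gamma\eta_t/8$. Combining these bounds,
$$\mathbb E_{t-1}\Phi(W_t)-\Phi(W_{t-1})\le\Big(-\frac\gamma2+\frac32\cdot\frac\gamma{15}+\frac\gamma8\Big)\mathbb E_{t-1}\eta_t\le-\frac\gamma4\,\mathbb E_{t-1}\eta_t .$$
So $\Phi(W_{t\wedge\tau})+\frac\gamma4\Lambda_{t\wedge\tau}$ is a nonnegative supermartingale. Monotone convergence gives $\mathbb E\Lambda_\tau\le4R/\gamma=8L/\gamma^2$.

For DGC, Lemma 3 now shows that $\tau<\infty$ almost surely. A small batch occurs by step $T\wedge\tau$ with probability at most $T(1-\delta)^b$. If none occurs and $\tau>T$, then $G_T\ge r$, so $\Lambda_\tau\ge T\lambda\alpha r$. Markov's inequality finishes the proof. ∎

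## C Applications: Proofs of Theorem 2 and Corollaries 1 and 2

### C.1 Proof of Theorem 2

The unit vector $\frac12e_0+\sqrt{3/(4k)}\sum_{i\le k}e_i$ has margin at least $1/(4\sqrt k)$. By Lemma 3, $\Lambda_\infty=P_\infty=\infty$.

Let $p$ be the left side of (4) and let $q=b\sqrt k/(\alpha n)$. Let $K_t$ count the indices $i\le k$ in $B_t$, so that $\Pr(K_t=0)=p$ and $\mathbb EK_t=bk/n$. Write $v_t=-g_t/\|g_t\|$.

If $K_t=0$, then
$$\langle v_t,e_0\rangle=\frac{\sum a_i}{\sqrt{(\sum a_i)^2+\sum a_i^2}}\ge\frac1{\sqrt2}.$$
In general, the $e_i$-coordinate shows that $b\|g_t\|\ge a_i/2$ for each $i\in B_t$. Hence $\langle v_t,e_0\rangle\ge-2K_t/\sqrt k$. Also $0\le\langle v_t,e_i\rangle\le\mathbf 1\{i\in B_t\}$ for $i\ge1$. Lemma 3 gives
$$\langle W_t,e_0\rangle\ge\sum_{s\le t}\nu_s\Big(\frac{\mathbf 1\{K_s=0\}}{\sqrt2}-\frac{2K_s}{\alpha\sqrt k}\Big)-\lambda,\qquad0\le\langle W_t,e_i\rangle\le\sum_{s\le t}\frac{\nu_s}\alpha\mathbf 1\{i\in B_s\}.$$
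Apply Lemma 2 to both sums, and let $x\to\infty$ and then $\omega\to0$. Almost surely,
$$\liminf_t\frac{\langle W_t,e_0\rangle}{P_t}\ge\frac p{\sqrt2}-2q,\qquad\limsup_t\frac{\langle W_t,e_i\rangle}{P_t}\le\frac q{\sqrt k}.$$
Since $p\ge5q$, the margins with $i>k$ are eventually positive. For $i\le k$,
$$\limsup_t\frac{m_i(W_t)}{P_t}\le\frac{3q-p/\sqrt2}{\sqrt k}<0 .\qquad∎$$

### C.2 Proof of Corollary 1

Restart the process at any fixed time $s$. With $W_s$ as the initial point, the whole space is $(\gamma,\|W_s\|)$-regular. By Theorem 1 and Remark 1, almost surely the remaining path is finite or the error reaches the stated level at some time $t\ge s$. This holds for all $s$ at once, which proves the first claim. With Lemma 3 it also gives the upper bound for DGC.

For the lower bound, fix $c\in(0,1)$ and take
$$k=\Big\lfloor\frac1{16\gamma^2}\Big\rfloor,\qquad n=\Big\lceil\frac{kb}{c\log(1/\gamma)}\Big\rceil .$$
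Then $k/n=(c+o(1))\log(1/\gamma)/b\to0$ and $b/n\to0$. The left side of (4) is at least $(1-k/(n-b))^b=\gamma^{c+o(1)}$, and the right side is $O(\gamma\log(1/\gamma))$. So Theorem 2 applies. Let $c\to1$. ∎

### C.3 Proof of Corollary 2

Let $\varrho=\Lambda^*/(\gamma\sqrt N)$, and let $\mathcal W$ consist of the matrices whose rows are all within $\varrho$ of those of $W_0$. With probability at least $1-\zeta/4-o(1)$ as $N\to\infty$, the initialization has three properties.

1. The Gram matrix of the $z_i(W_0)$ has least eigenvalue at least $0.64\mu_0$, by the law of large numbers. Normalizing the least-norm solution of $\langle w,z_i(W_0)\rangle=1$, $i\le n$, gives a unit $w^\star$ with $\langle w^\star,z_i(W_0)\rangle\ge1.6\gamma$.
2. For each $i$, at most $N^{2/3}$ rows have $|\langle W_0^{(r)},x_i\rangle|\le\varrho$. Indeed, the expected number is $O(\sqrt N)$.
3. We have $\max_i|m_i(W_0)|\le F-1$. This is Hoeffding's inequality in the signs $A_r$, since $\frac1N\sum_r\mathrm{ReLU}(\langle W_0^{(r)},x_i\rangle)^2\to\frac12$.

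Within $\mathcal W$, only the rows in item 2 can change their activation on $x_i$. Hence, uniformly on $\mathcal W$,
$$\|z_i(W)-z_i(W_0)\|\le N^{-1/6},\qquad|\langle W_0,z_i(W)-z_i(W_0)\rangle|\le N^{1/6}\varrho\to0 .$$
Homogeneity gives $\langle W,z_i(W)\rangle=m_i(W)$. So $\mathcal W$ is $(\gamma,F)$-regular for large $N$.

By Theorem 1 and Markov's inequality, $\Lambda_\tau\le\Lambda^*$ except with probability $\zeta/4$. A step taken from $\mathcal W$ moves each row by at most $\eta_t\bar a/(\sqrt N\|g_t\|)\le\eta_t/(\gamma\sqrt N)$. So if $\tau<\infty$ and $\Lambda_\tau\le\Lambda^*$, then $W_\tau\in\mathcal W$, and therefore $\mathrm{err}(W_\tau)\le\delta$. The case $\tau=\infty$ gives the first alternative, and has probability zero for DGC. ∎

## D Random Label Noise: Proofs of Theorems 3 and 4

Below, $c$ and $C$ are positive constants that may change from line to line. Every $o(\cdot)$ term is uniform in indices and times. "With high probability" means with probability tending to one.

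### D.1 Coordinates

Let $s_i=y_iy_i^*$, so that $s_i=1$ for clean examples and $s_i=-1$ for flipped ones. For a unit vector $v$, we have $\Pr(|\langle\xi,v\rangle|>x)\le2e^{-dx^2/2}$. Hence, with high probability, the flipped fraction is $\epsilon+o(1)$ and
$$\langle z_i,z_j\rangle=\kappa s_is_j+o(1/n)\qquad(i\ne j).$$
Condition on such a sample. Its Gram matrix is at least $(1-o(1))I$, so it is separable with margin $(1-o(1))/\sqrt n$. The number $K_t$ of flipped examples in $B_t$ converges in distribution to $K$.

Write $W_t=\sum_iu_{i,t}z_i$, $\theta_t=\kappa\sum_is_iu_{i,t}$ and $\bar u_t=\frac1n\sum_iu_{i,t}$. The $u_{i,t}$ are nonnegative and nondecreasing, and
$$m_i=(1-\kappa)u_i+s_i\theta+o(\bar u). \tag{5}$$
For $i\in B_t$ put $h_{i,t}=a_i/(b\|g_t\|)$, with $a_i$ evaluated at $W_{t-1}$. Put $h_{i,t}=0$ for $i\notin B_t$, and let $H_t=\sum_is_ih_{i,t}$. Then
$$u_{i,t}=u_{i,t-1}+\eta_th_{i,t},\qquad\theta_t=\theta_{t-1}+\kappa\eta_tH_t .$$
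The off-diagonal Gram entries are $O(\kappa)$. Together with the triangle inequality, this gives
$$h_{i,t}=(1+O(\kappa))\frac{a_i}{(\sum_{j\in B_t}a_j^2)^{1/2}}\quad(i\in B_t),\qquad1\le\sum_ih_{i,t}\le2\sqrt b . \tag{6}$$
The ratio in (6) is Lipschitz in the margins, because $\log a_i$ is $1$-Lipschitz in $m_i$.

For DGC, apply Lemma 2 with $\omega=\sqrt{\lambda\log n}$ and $x=10\log n$, noting that $\mathbb E_{t-1}h_{i,t}\le C/n$. With high probability, for all $i$, all $r\le n^3$ and all $t\ge r$,
$$\Big|\sum_{r<l\le t}\nu_l(h_{i,l}-\mathbb E_{l-1}h_{i,l})\Big|\le o(1)\Big(1+\frac{P_t-P_r}n\Big), \tag{7}$$
$$\Big|\sum_{r<l\le t}\nu_l(H_l-\mathbb E_{l-1}H_l)\Big|\le o(1)(1+P_t-P_r). \tag{8}$$
We work on this event. With Lemma 3 and (6), it gives, for all $t$,
$$\frac{P_t-\lambda}n\le\bar u_t\le\frac{CP_t}n,\qquad\max_iu_{i,t}\le\frac{CP_t}n+o(1),\qquad|\theta_t|\le C\kappa P_t . \tag{9}$$

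### D.2 A Key Lemma: Records Are Rare

A record step can be $1/\alpha$ times longer than the others, so frequent records could change the drift. A birthday argument rules this out.

**Lemma 4.** *Fix $A>0$. With high probability, the following holds for all $r<t\le n^3$. If $|m_i(W_l)|\le A$ for all $i$ and all $l<t$, then the number of records in $(r,t]$ is at most*
$$o(1)\Big(t-r+\frac1{\lambda\kappa}\Big).$$

*Proof.* Choose $\beta'\in(\frac12,\beta)$. Divide time into windows of length $M=2\lceil n^{\beta'}\rceil$, and put $\pi=1/\log n$.

While the margins are bounded by $A$, we have $G_l\ge c$, $\eta_l\ge c\lambda$, and $h_{i,l}\ge c$ for $i\in B_l$. Within a window, $m_i$ changes by the increment of $u_i$ plus $O(\kappa M\lambda)=o(\lambda)$. That increment is zero until $i$ is visited, and at least $c\lambda$ afterwards.

Moreover, $b^2\|g(w,B)\|^2=a^\top Qa$, where $Q=I+O(\kappa)$ is the Gram matrix of $B$. As a function of the margins in $[-A,A]^b$, the gradient norm therefore has all partial derivatives in $[-C,-c]$.

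Let $w$ and $G$ be the weights and the threshold at the start of a window. By the last two paragraphs there is a constant $c_1>0$ such that, for each step $l$ in the window:

- if $B_l$ meets an earlier batch of the window, then $\|g_l\|\le\|g(w,B_l)\|-2c_1\lambda$;
- otherwise, $\|g_l\|=\|g(w,B_l)\|+o(\lambda)$.

Let $\mathcal R=\{B:\|g(w,B)\|\le G+c_1\lambda\}$. This family is determined before the window starts.

*Case 1: $\Pr(B\in\mathcal R)\le\pi$.* A record batch must lie in $\mathcal R$ or meet an earlier batch of the window. At each step this has conditional probability at most $\pi+b^2M/n\le2\pi$. Except with probability $e^{-c\pi M}$, it happens at most $4\pi M$ times.

*Case 2: $\Pr(B\in\mathcal R)>\pi$.* Each batch in the second half of the window lies in $\mathcal R$ and avoids the earlier batches of that half with conditional probability at least $\pi/2$. Except with probability $e^{-c\pi M}$, this half contains at least $\pi M/8$ disjoint members of $\mathcal R$. The batches of the first half are independent of these, and miss all of them with probability at most $\exp(-\pi M^2/(16n))$. Outside these events, some step has $\|g_l\|\le G-c_1\lambda$, so the threshold falls by at least $c_1\lambda$.

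Given $\mathcal R$, the exceptional events involve only the batches. Their probabilities sum to $o(1)$ over $n^3$ windows. Since $G_0=1$, Case 2 occurs in at most $1/(c_1\lambda)$ complete windows before time $t$. Allowing for two incomplete windows, the number of records is at most
$$4\pi(t-r)+M\big(2+1/(c_1\lambda)\big).$$
The claim follows from $M=o(1/\kappa)$. ∎

### D.3 Proof of Theorem 3(a)

**Drift.** By (6) and Cauchy–Schwarz, $H_t\ge-(1+o(1))\sqrt{K_t}$. Suppose $P_{t-1}\le c_2n$. By (5) and (9), the clean margins differ by at most $Cc_2+o(1)$. So a batch with $K_t=0$ has $H_t\ge\sqrt b\,e^{-Cc_2}-o(1)$. Since $\Gamma(b,\epsilon)<1$, we can choose $c_2\in(0,1]$ and $c_0>0$ such that
$$\mathbb E_{t-1}H_t\ge c_0\qquad\text{whenever }P_{t-1}\le c_2n. \tag{10}$$

Let $R_t$ count the records up to time $t$ whose batch contains a flipped label. On the other records $H_l>0$, so by Lemma 3 their total contribution to $\sum_l(\eta_l-\nu_l)H_l$ is at least $-C\lambda$. Thus (8) and (10) give, for $P_t\le c_2n$,
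$$\theta_t\ge\tfrac12c_0\kappa P_t-o(1)-C\kappa\lambda R_t . \tag{11}$$
Recall that $\kappa n\to\infty$. Whenever $P_t\le c_2n$ and $\kappa\lambda R_t=o(1)$, equations (5), (9) and (11) imply
$$s_im_i(W_t)\ge\tfrac14c_0\kappa P_t-1\qquad\text{for all }i. \tag{12}$$

**Clean batches.** We have $P_\infty=\infty$ and $\nu_l\le\lambda$. For each integer $j\le n$, the first $\lfloor1/\lambda\rfloor$ steps $l$ with $P_{l-1}\ge j$ therefore all have $P_{l-1}<j+1$. Since $\lambda\log n\to0$, with high probability every one of these groups contains a batch with $K_l=0$. If (12) holds just before that batch, then
$$G_l\le\max_{i\in B_l}a_i\le\exp(1-c_0\kappa j/4). \tag{13}$$

**Induction.** Put $J=\lceil4(1+\log(4b))/(c_0\kappa)\rceil=o(n)$, and let $t_1$ be the first time with $P_t\ge J+1$. By (5) and (9), the margins are bounded by a constant until $t_1$. Hence $G_{t_1}\ge c$ and $t_1\le C/(\lambda\kappa)$. Lemma 4 gives $\kappa\lambda R_{t_1}=o(1)$. So (12) holds up to $t_1$, and (13) with $j=J$ gives $G_{t_1}\le1/(4b)$.

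Suppose (12) holds at some $t\ge t_1$. Then every prediction equals the clean label, so every flipped example has $a_i>\frac12$. A batch containing one has gradient norm at least $(1-o(1))/(2b)$, and is not a record. Thus $R_{t+1}=R_t$. By induction, (12) holds for as long as $P_t\le c_2n$.

Now apply (13) with $j=\lfloor c_2n/2\rfloor$. Once $P_t\ge j+2$, every nominal step is at most $e^{-c\kappa n}$. Hence $P_t\le c_2n$ for all $t\le e^{c\kappa n}$, which gives the stated time range.

**Test error.** For a fresh example, $y^*\langle W_t,x\rangle=\theta_t+\sqrt{1-\kappa}\,y^*\langle W_t,\xi\rangle$. In the stated range, $\theta_t\ge c\kappa P_t$ and $\|W_t\|\le P_t/\alpha$. So the prediction differs from $y^*$ with probability at most $2e^{-cd\kappa^2}=o(1)$.

**All times.** A batch with $K_t=0$ always has $H_t\ge1$, by (6). Thus in every state
$$\mathbb E_{t-1}H_t\ge(1-\epsilon)^b-\mathbb E\sqrt K-o(1)\ge1-2\epsilon b-o(1).$$
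If $\epsilon b<\frac12$, then (10) holds with no restriction on $P_{t-1}$, and the induction continues forever. ∎

### D.4 Proof of Theorem 3(b)

For $\rho>0$, define
$$D(\rho)=\mathbb E\,\frac{(b-K)\rho-K}{\sqrt{(b-K)\rho^2+K}} .$$
The derivative of the integrand has the sign of $(b-K)K(1+\rho)$, so $D$ is nondecreasing. We have $D(1)=\sqrt b(1-2\epsilon)>0$. Since $\Gamma(b,\epsilon)>1$,
$$D(0+)=\sqrt b(1-\epsilon)^b-\mathbb E\sqrt K<0 .$$
Choose $\Theta>0$ with $D(2e^{-\Theta/2})<0$.

Let $u^+$ and $u^-$ be the averages of $u_i$ over the clean and the flipped examples. Put
$$m^\pm=u^\pm\pm\theta,\qquad\Delta=m^+-m^- .$$
Let $T$ be the first time at which $P_t\ge(\Theta+4)n$ or $\Delta_t\notin[-1,\Theta+1]$. Each step changes $\Delta$ by $o(1)$. By (5) and (9), the margins are bounded by a constant up to $T$. Hence $\nu_t\ge c\lambda$ and $T\le Cn/\lambda\le n^3$. Lemma 4 gives, for $r<t\le T$,
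$$\sum_{r<l\le t}|\eta_l-\nu_l|\le o(1)(P_t-P_r+1/\kappa). \tag{14}$$

**No example lags behind its group.** Let $Q_t=\max_i(u_t^{s_i}-u_{i,t})\ge0$. Deviations from a mean sum to zero, so the average of $|u_j-u^{s_j}|$ over either group is at most $2Q$.

For $i$ and $j$ in the same group, couple the batches by exchanging $i$ and $j$. By (5) and (6),
$$|\mathbb E_{l-1}h_{i,l}-\mathbb E_{l-1}h_{j,l}|\le\frac Cn\big(|u_{i,l-1}-u_{j,l-1}|+o(1)\big). \tag{15}$$

Suppose $i$ attains $Q_t>0$ at some $t\le T$. Let $r<t$ be the last time with $u^{s_i}_r\le u_{i,r}$. One step changes $u^{s_i}-u_i$ by $O(\lambda)$. So at each time $l\in[r,t)$, the average of $|u_j-u_i|$ over the group of $i$ is at most $3Q_l+o(1)$.

Over $(r,t]$, Lemma 3 shows that $u_i$ gains at least $\sum_l\nu_lh_{i,l}-C\lambda$. By (14), the group mean gains at most the group average of $\sum_l\nu_lh_{j,l}$, plus $o(1)$. Applying (7) and (15),
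$$Q_t\le o(1)+\frac Cn\sum_{l\le t}\nu_lQ_{l-1}.$$
Since $P_T\le Cn$, Gronwall's inequality gives $\max_{t\le T}Q_t=o(1)$.

**The two groups stay balanced.** The average of $|m_i-m^{s_i}|$ is now $o(1)$. By (6), for $t\le T$,
$$\mathbb E_{t-1}H_t=D(\rho_{t-1})+o(1),\qquad\text{where }\rho=\frac{1+e^{m^-}}{1+e^{m^+}} .$$
If $\Delta\le0$, then $\rho\ge1$, and this drift is at least $c$. If $\Delta\ge\Theta$, then $m^+\ge\Theta/2$ because $m^++m^-\ge0$. In that case $\rho\le e^{-m^+}+e^{-\Delta}\le2e^{-\Theta/2}$, and the drift is at most $-c$.

Over $(r,t]$, the means $u^\pm$ change by at most $C(P_t-P_r)/n$. With (8), (14) and $\kappa n\to\infty$, this yields
$$\Big|\Delta_t-\Delta_r-2\kappa\sum_{r<l\le t}\nu_l\,\mathbb E_{l-1}H_l\Big|\le o(1)\big(1+\kappa(P_t-P_r)\big).$$
Hence $\Delta$ rises by at most $o(1)$ during an excursion above $\Theta$, and falls by at most $o(1)$ during an excursion below $0$. It therefore stays in $[-1,\Theta+1]$, and $P_T\ge(\Theta+4)n$.

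By (9), $m_T^++m_T^-\ge\bar u_T\ge\Theta+3$. Since $|\Delta_T|\le\Theta+1$, both $m_T^+$ and $m_T^-$ are at least $1$. For every $i$,
$$m_i(W_T)\ge m_T^{s_i}-Q_T-o(1)>0 .\qquad∎$$

### D.5 Proof of Theorem 3(c)

For $t\le\log^2n$, argue before conditioning on the sample. Given the batches, $W_t$ is independent of all but $o(n)$ examples. Each of the others is misclassified independently with probability at least $\epsilon$. A union bound covers these times.

For later times, note that unclipped SGD has $\bar u_t\le\lambda t/n$ and $|\theta_t-\theta_{t-1}|\le\kappa\lambda$. By (5),
$$\mathbb E_t\theta_{t+1}-\theta_t=\frac{\kappa\lambda}n\sum_is_ia_i\ge\kappa\lambda\Big(\frac1{1+e^{\theta_t}}-\epsilon-\bar u_t-o(1)\Big).$$
Choose $\theta^*>0$ with $(1+e^{\theta^*})^{-1}-\epsilon=4c_0>0$. For $t\le c_0n/\lambda$, the drift is at least $2c_0\kappa\lambda$ whenever $\theta_t\le\theta^*$.

Apply Lemma 2 with $\omega=c_0$ and $x=10\log n$ from every starting time up to $n^3$. Use it from just after the last visit above $\theta^*$, or from time zero if there was none. With high probability, for all $t\le c_0n/\lambda$,
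$$\theta_t\ge\min\{\theta^*,c_0\kappa\lambda t\}-C\kappa\lambda\log n .$$
By (5), the average flipped margin is at most $2\lambda t/(\epsilon n)-\theta_t$. For small enough $c$, this is negative throughout $\log^2n\le t\le cn/\lambda$. ∎

For the first claim of Remark 3, let $L_B$ be the loss on batch $B$. Convexity and $\|g(w,B)\|^2\le L_B(w)$ give, for any $w'$,
$$\|W_t-w'\|^2\le\|W_{t-1}-w'\|^2-\lambda L_{B_t}(W_{t-1})+2\lambda L_{B_t}(w').$$
Take $w'$ with all margins at least $\log(1/\delta)$ and norm $O(\sqrt n\log(1/\delta))$. The average expected training loss over $T$ steps is then at most $2\delta+O(n\log^2(1/\delta)/(\lambda T))$.

### D.6 Proof of Theorem 4

Stop at $\tau'$, the earlier of $\tau$ and the first time with $\Lambda_t>xn$. Before $\tau'$, (6) gives $\bar u\le2\sqrt b\,x$. So the last term of (5) has absolute value at most $1$ for large $n$.

Put $\Theta=1+\log(16b)$ and $U=\Theta+4+\log(4b)$. Let $\chi$ be the even function with $\chi(0)=0$ and $\chi'(\theta)=\min\{1,(\theta-\Theta)_+\}$ for $\theta\ge0$. Consider
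$$\Phi=\sum_i(U-u_i)_++\frac{\chi(\theta)}\kappa ,$$
which is nonnegative and starts at $Un$.

Use Lemma 1 with $r=1/(4b)$. A batch containing a misclassified example is large. Hence, for $t\le\tau'$,
$$\mathbb E_{t-1}[\eta_t\mathbf 1_{\rm small}]\le\frac1{8\sqrt b}\,\mathbb E_{t-1}[\eta_t\mathbf 1_{\rm large}]. \tag{16}$$

The first part of $\Phi$ never increases. On a large batch, the example $i$ with the greatest $a_i$ has $m_i\le\log(4b)$ and $h_{i,t}\ge1/b$. If $|\theta|\le\Theta+1$, then (5) gives $u_i\le U-1$, so the first part falls by at least $\eta_t/b$.

The second part changes by at most $\chi'(\theta)\eta_tH_t+2b\kappa\eta_t$. If $\theta\ge\Theta$, every clean example has $a_i\le e^{1-\Theta}$. On a large batch the clean $h_{i,t}$ then sum to at most $\frac14$, so $H_t\le-\frac12$ by (6). Symmetrically, $H_t\ge\frac12$ on a large batch if $\theta\le-\Theta$. Using $|H_t|\le2\sqrt b$ and (16), in every case
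$$\mathbb E_{t-1}[\chi'(\theta)\eta_tH_t]\le-\tfrac14|\chi'(\theta)|\,\mathbb E_{t-1}[\eta_t\mathbf 1_{\rm large}].$$

When $|\theta|>\Theta+1$ we have $|\chi'(\theta)|=1$. The total drift of $\Phi$ is therefore at most
$$-\min\Big\{\frac1b,\frac14\Big\}\mathbb E_{t-1}[\eta_t\mathbf 1_{\rm large}]+2b\kappa\,\mathbb E_{t-1}\eta_t\le-\frac1{8b}\,\mathbb E_{t-1}\eta_t$$
for large $n$. As in Appendix B, $\mathbb E\Lambda_{\tau'}\le8bUn$. Since $\Lambda_\tau>xn$ implies $\Lambda_{\tau'}>xn$, Markov's inequality gives the claim with $C=8bU$. The $o(1)$ term accounts for conditioning on the sample. ∎
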